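# Consensus on Cones with Varying Topology: A Cubic Threshold for the Accumulated Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau's theorem says that a continuous-time network with bounded weights reaches consensus if its graph, accumulated over time windows, is uniformly connected. The Hilbert metric makes this statement meaningful on every proper cone, and we ask how much of it remains true. Along a solution, let $M$ be an upper bound for the total interaction in a window, and $\delta$ a lower bound for the contraction rate of the accumulated generator. On every proper cone in $\mathbb R^n$, the condition $\delta\ge 528n^4M^3$ implies consensus, whereas first-order averaging needs $\delta$ of order $M^2$. For semialgebraic cones, and more generally for cones definable in an o-minimal structure, there are two cases. If the cone is polyhedral, every $\delta>0$ suffices. Otherwise, for each consensus direction outside a nowhere dense set, there is $c>0$ such that consensus can fail with $\delta=cM^3$ for every $M\le1$. Among these cones, Moreau's theorem therefore characterizes the polyhedral ones. Among cones with positively curved cross-section, it fails whenever the boundary is $C^{2,1}$, but for each $\alpha<1$ it holds on some cone with $C^{2,\alpha}$ boundary.

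**Index Terms:** Hilbert metric, nonlinear consensus, varying topology, averaging, polyhedral cones

## I. Introduction

A network can reach consensus without being connected at any single instant. It is enough that the links used during each time window form a connected graph when taken together. This principle underlies the work of Jadbabaie *et al.* [1], Moreau [2] and Lin *et al.* [3]. Its continuous-time form is the following.

**Theorem 1 (Moreau [2]).** *Let $A(t)$ be bounded, piecewise continuous and Metzler, with zero row sums. Suppose there are $T,\delta>0$ and a node that, for every $t$, influences all other nodes through paths whose links have weight at least $\delta$ in $\int_t^{t+T}A$. Then $\dot x=A(t)x$ achieves exponential consensus.*

No relation between $\delta$, $T$ and the size of $A$ is required. Wu [4] recently extended this principle to systems $\dot x=A(t,x)x$ with measurable time dependence, by following the flow in the Hilbert metric.

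The Hilbert metric exists on every proper cone [5]. It has been used to study consensus on the positive semidefinite cone [6] and on general cones [7]. This raises the question addressed here: *on which cones does accumulated connectivity imply consensus, and what replaces Theorem 1 on the others?*

Some partial answers are known. The proof in [4] adds a multiple of the identity to $A$ to make it nonnegative. Such a shift always exists on a polyhedral cone [8], but need not exist on a smooth or strictly convex one [9]. On the cone of $3\times3$ positive semidefinite Hermitian matrices, Wolff *et al.* [10] found a periodic Lindblad equation that does not relax, although its instantaneous and averaged generators do.

In the positive direction, averaging [11] applies on any cone. If $M$ is the integral of $\|A\|$ over a window, the transition matrix differs from $\exp\int A$ by $O(M^2)$. A contraction rate $\delta$ exceeding a multiple of $M^2$ is therefore enough. Better estimates, as in the theory of persistent excitation [12], use a quadratic Lyapunov function, which a general cone does not provide.

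The contributions of this note are threefold.

1. On every proper cone, a contraction rate of order $M^3$ is enough, with a constant depending only on the dimension (Theorem 2). No smoothness of the cone and no dwell time are needed.
2. On polyhedral cones there is no threshold at all (Theorem 3). On every other definable cone, for generic consensus directions and $M\le1$, the threshold is exactly of order $M^3$ (Theorem 4). Definable cones include all semialgebraic cones and the exponential and power cones.
3. For positively curved cones, we locate the smoothness that forces Moreau's theorem to fail. Regularity $C^{2,1}$ forces it, and $C^{2,\alpha}$ with $\alpha<1$ does not (Theorem 5).

Several tools are borrowed. The upper bound uses the proximal map of J.-J. Moreau [13]. The polyhedral case is a face-counting argument of a familiar kind; see [14]. The counterexamples combine a transport term, as in Kato's adiabatic construction [15], with damping toward a moving projection. The difficulty is to show that finite damping keeps an arbitrary definable cone invariant. The two lemmas used for this are related to generic quadratic growth [16] and to Verdier's regularity condition [17].

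Organization of the paper: Section II gives the setting and two geometric lemmas. Section III contains the main results, and Section IV gives two examples. Three lemmas are proved in the Appendix.

*Notations:* $|\cdot|$ is a Euclidean norm with inner product $\langle\cdot,\cdot\rangle$. Throughout, $n\ge2$ and $K\subset\mathbb R^n$ is a proper cone, meaning closed, convex, pointed and with nonempty interior. Its dual is $K^*$. We write $x\le y$ if $y-x\in K$, and $[x,y]$ for an order interval. We put
$$N=\{(y,q)\in K\times K^*:\langle q,y\rangle=0\},\qquad N_1=\{(y,q)\in N:|y|,|q|\le1\}.$$
The positive constants $c,C$ may change from line to line.

## II. Preliminary Results

### A. Problem setting

Fix a *consensus direction* $u\in\operatorname{Int}K$. A matrix $B$ is a *generator* if
$$Bu=0,\qquad \langle q,By\rangle\ge0\quad\text{for all }(y,q)\in N.$$
The second condition is equivalent to $e^{tB}K\subseteq K$ for all $t\ge0$ [8]. Generators form a closed convex cone. We consider systems
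$$\dot x=A(t,x)x, \tag{1}$$
where every $A(t,x)$ is a generator. This includes the following models.

- **Networks of scalar agents.** For $K=\mathbb R^n_+$ and $u=\mathbf 1$, the generators are the Metzler matrices with zero row sums. This is the setting of [4].
- **Non-commutative consensus.** On the positive semidefinite cone, with $u$ the identity, Lindblad generators in the Heisenberg picture are generators.
- **Systems with a weak Lyapunov norm.** For any norm $\nu$, take $K=\{(x_0,z):\nu(z)\le x_0\}$ and $u=(1,0)$. If the flow of $B_0$ does not increase $\nu$, then $0\oplus B_0$ is a generator.

A *signal* is a locally integrable function with values in the generators. We consider solutions of (1) for which $A(t):=A(t,x(t))$ is a signal. Then $x(t)=\Phi(t,s)x(s)$, where $\Phi$ is the transition matrix of this signal. For $t\ge s$, the matrix $\Phi(t,s)$ is a limit of products of exponentials of generators. It therefore preserves $K$, $u$ and every interval $[au,bu]$.

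### B. The Hilbert metric

Let $\mathcal P=\{\xi\in K^*:\langle\xi,u\rangle=1\}$. The *Hilbert seminorm* is
$$\|x\|=\min\{b-a:au\le x\le bu\}=\max_{\xi_1,\xi_2\in\mathcal P}\langle\xi_1-\xi_2,x\rangle .$$
On $[au,bu]$ with $a>0$, the Hilbert metric satisfies $\|x\|/b\le d_H(x,u)\le\|x\|/a$, so either quantity may be used. A solution *achieves consensus* if $\|x(t)\|\to0$.

The seminorm is a norm on $E=\mathbb R^n/\mathbb Ru$, and its unit ball is the image of $[0,u]$. We write $\|\cdot\|_*$ for the dual norm and $\|B\|$ for the operator norm on $E$. Thus $\|\Phi(t,s)\|\le1$ for $t\ge s$.

**Definition 1.** A generator $B$ is *connected* if $\|e^{tB}\|\to0$ as $t\to\infty$. Its *contraction rate* is
$$\kappa(B)=\min\{-\langle q,By\rangle:\ y\in E,\ q\in E^*,\ \|y\|=\|q\|_*=\langle q,y\rangle=1\}. \tag{2}$$

The number $-\kappa(B)$ is the logarithmic norm of $B$. Hence $\kappa(B)$ is the largest $\kappa$ such that $\|e^{tB}\|\le e^{-\kappa t}$ for all $t\ge0$. For generators, $0\le\kappa(B)\le\|B\|$, and $\kappa$ is superadditive.

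On the orthant, $B$ is connected exactly when its graph has a spanning tree, and (see [7])
$$\kappa(B)=\min_{i\ne j}\Big(b_{ij}+b_{ji}+\sum_{l\ne i,j}\min(b_{il},b_{jl})\Big). \tag{3}$$
In particular, a $\delta$-connected graph in the sense of [4] has $\kappa\ge\delta$.

### C. Accumulated generator

**Definition 2.** Given times $t_0<t_1<\cdots$ tending to infinity, the *accumulated generators* of a signal are $B_k=\int_{t_k}^{t_{k+1}}A(t)\,dt$. The signal is of *type* $(M,\delta)$ if
$$\int_{t_k}^{t_{k+1}}\|A(t)\|\,dt\le M,\qquad \kappa(B_k)\ge\delta\qquad(k\ge0).$$
The *threshold* $\delta^*(M)$ of $(K,u)$ is the supremum of the $\delta\ge0$ for which some signal of type $(M,\delta)$ has a solution that does not achieve consensus.

**Definition 3.** We say that *Moreau's theorem holds on $(K,u)$* if, for every $M>0$ and every compact set $\mathcal C$ of connected generators, there are $C,\lambda>0$ such that
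$$\|\Phi(t_k,t_0)\|\le Ce^{-\lambda k}\qquad(k\ge0)$$
whenever $\int_{t_j}^{t_{j+1}}\|A\|\le M$ and $B_j\in\mathcal C$ for all $j$.

**Remark 1.** A generator with $\|B\|=0$ has the form $u\ell^{\top}$, with $\langle\ell,u\rangle=0$ and $\ell\ge0$ on $\partial K$. This forces $\ell=0$. By homogeneity, $|B|\le C\|B\|$ for all generators. The generators with $\|B\|\le M$ and $\kappa(B)\ge\delta>0$ thus form a compact set of connected generators. So Moreau's theorem implies $\delta^*\equiv0$.

### D. Definable cones

*Definable* refers to a fixed o-minimal structure on the real field. The reader may read it as "semialgebraic". We use the following standard facts [18].

- Definable sets have finitely many components. Their dimension is not increased by definable maps, and a definable subset of $\mathbb R^n$ is nowhere dense exactly when its dimension is less than $n$.
- If a definable $Z\subset\mathbb R^n\times\mathbb R^n$ has dimension less than $2n$, then its slices $Z_u$ have dimension less than $n$ for all $u$ outside a nowhere dense definable set.
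- A definable map on an open set is $C^2$ outside a relatively closed, nowhere dense definable set. A definable family of nonempty sets has a definable selection.
- The members of a definable family of functions of one variable are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.

In particular, finitely many definable functions on an interval become $C^1$ and bounded on a suitable compact subinterval of positive length. We call this step *shrinking*.

For $(x,\xi)\in N$, put $L=\operatorname{span}(K\cap\xi^\perp)$ and $\hat L=(K^*\cap x^\perp)^\perp$. Call the pair *regular* if $L\subseteq\hat L$ and there is $C$ such that
$$
\begin{aligned}
|\langle w,y\rangle|&\le C\langle\xi,y\rangle &&(w\perp\hat L),\qquad& |\langle w,y\rangle|&\le C\langle\xi,y\rangle^{1/2} &&(w\perp L),\\
|\langle q,w\rangle|&\le C\langle q,x\rangle &&(w\in L),& |\langle q,w\rangle|&\le C\langle q,x\rangle^{1/2} &&(w\in\hat L)
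\end{aligned} \tag{4}
$$
for all $y\in K$, $q\in K^*$ and $w$ of Euclidean norm at most one. Regularity is unaffected by positive rescaling of $\xi$.

**Lemma 1.** *If $K$ is definable, then $\dim N=n$, and the pairs that are not regular form a definable set of dimension less than $n$.*

The next lemma says that a frame following a regular pair moves almost tangentially to the boundary near that pair.

**Lemma 2.** *Let $K$ be definable, and let $(x(s),\xi(s))$ be a definable family of regular pairs on an interval. Let $g(s)$ be a definable $C^1$ family of invertible matrices whose columns include a basis of $L(s)$ and a basis of $\hat L(s)$. Put $R=g'g^{-1}$. After shrinking, there is $C$ such that, for all $s$,*
$$|\langle q,R(s)y\rangle|\le C\big(\langle q,x(s)\rangle+\langle\xi(s),y\rangle\big)\qquad\text{for all }(y,q)\in N_1 .$$

Both lemmas are proved in the Appendix.

## III. Main Results

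We begin with the estimate behind the cubic bound. Averaging loses $O(M^2)$ in every window. The following lemma, proved in the Appendix, loses this amount only once in a block of about $1/M$ windows.

**Lemma 3.** *For a signal of type $(M,\delta)$ and a positive integer $m\le1/M$,*
$$\|\Phi(t_{k+m},t_k)\|\le1-\frac{m\delta}{66n}+2n^3M^2 .$$

**Theorem 2.** *Let $K$ be any proper cone and $u\in\operatorname{Int}K$. Suppose the signal of a solution of (1) is of type $(M,\delta)$, with $M>0$ and $\delta\ge528n^4M^3$. Then*
$$\|x(t)\|\le2e^{-k\delta/(132n)}\|x(t_0)\|\qquad(t\ge t_k).$$
*In particular, $\delta^*(M)\le528n^4M^3$.*

*Proof.* Since $\delta\le M$, the hypothesis gives $M<1$. Take $m=\lfloor1/M\rfloor\ge1/(2M)$. Then
$$2n^3M^2\le4n^3mM^3\le\frac{m\delta}{132n}.$$
By Lemma 3, each block of $m$ windows has norm at most $e^{-m\delta/(132n)}$. Discarding an incomplete last block costs a factor less than $2$, because $m\delta\le1$. ∎

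Theorem 2 accumulates the generator along a solution. For smooth nonlinearities, the state can be frozen without changing the exponent.

**Corollary 1.** *Let $A(t,x)$ be a generator for all $t\ge0$ and $x\in\mathbb R^n$, measurable in $t$ and $C^2$ in $x$. Assume that $A$ and $\partial_x^2A$ are bounded on compact sets of states, uniformly in $t$. For $\mathcal D=[au,bu]$ there is $C_0$, depending only on $K,u,\mathcal D$ and these bounds, with the following property. If for some $T>0$*
$$\kappa\Big(\int_{kT}^{(k+1)T}A(t,x)\,dt\Big)\ge C_0T^3\qquad(x\in\mathcal D,\ k\ge0),$$
*then (1) achieves exponential consensus on $\mathcal D$.*

*Proof.* Fix $y,q$ as in (2) and $t\in[kT,(k+1)T]$. The function $\varphi(x)=-\langle q,A(t,x)y\rangle$ is nonnegative. Write $x_k=x(kT)$. Since $|x(t)-x_k|\le CT$, Taylor's formula gives
$$0\le\varphi(2x(t)-x_k)\le2\varphi(x(t))-\varphi(x_k)+2C_1T^2 .$$
Integrating over the window shows that the signal is of type $(C_2T,\,(C_0/2-C_1)T^3)$, where $C_2>0$ bounds $\|A\|$ on $\mathcal D$. Theorem 2 applies when $C_0/2-C_1\ge528n^4C_2^3$. ∎

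We next identify cones on which no threshold is needed. Call $K$ *non-sliding* if, for every consensus direction and every bounded signal,
$$\langle q,\Phi(t,s)y\rangle=0\ \Longrightarrow\ \langle q,y\rangle=0\qquad(y\in K,\ q\in K^*,\ t\ge s). \tag{5}$$
On the orthant, this says that transition matrices have positive diagonals.

**Theorem 3.** *Polyhedral cones are non-sliding. If $K$ is non-sliding, then Moreau's theorem holds on $(K,u)$ for every $u\in\operatorname{Int}K$.*

*Proof.* Let finitely many vectors $y_i$ generate $K$ and finitely many $q_j$ generate $K^*$. For a bounded signal, a single large $\lambda$ makes every $\langle q_j,(A(t)+\lambda I)y_i\rangle$ nonnegative. Then $A(t)+\lambda I$ preserves $K$. The Peano–Baker series gives $e^{\lambda(t-s)}\Phi(t,s)y\ge y$ for $y\in K$, which implies (5).

Now let $K$ be non-sliding, and fix $M$ and $\mathcal C$. After a change of time, we may assume $t_k=k$ and $\|A(t)\|\le M+1$. These signals form a weak-* compact set, invariant under integer shifts, on which $\Phi(k,0)$ is continuous. It suffices to show that each of them has $\|\Phi(k,0)\|<1$ for some $k$. Compactness then gives a common $k$ and a common bound below one, which can be iterated.

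Suppose instead that $\|\Phi(k,0)\|=1$ for all $k$. Choose $y^k\in[0,u]$ and $\xi_1^k,\xi_2^k\in\mathcal P$ with $\langle\xi_1^k-\xi_2^k,\Phi(k,0)y^k\rangle=1$. Take a diagonal subsequence of $y^k$ and $\Phi(k,t)^\top\xi_i^k$. In the limit we obtain $\xi_i(t)\in\mathcal P$ with $\xi_i(s)=\Phi(t,s)^\top\xi_i(t)$, such that the set
$$F_t=\{y\in[0,u]:\ \langle\xi_2(t),y\rangle=0=\langle\xi_1(t),u-y\rangle\}$$
is nonempty for $t=0$.

For $s\le t$ we have $\Phi(t,s)F_s\subseteq F_t$, so (5) gives $F_s\subseteq F_t$. These sets are faces of $[0,u]$. Hence they equal one face $F$ from some integer time $k$ onward.

The invertible maps $\Phi(t,k)$, $t\ge k$, carry the affine hull of $F$ onto itself. For almost every $t\ge k$, the matrix $A(t)$ therefore maps this affine hull into $\operatorname{span}(F-F)$. The same is true of $B_k$, so $e^{\tau B_k}$ preserves the affine hull. On it, $\xi_1(k)-\xi_2(k)$ equals one and the seminorm is at least one. This contradicts the connectedness of $B_k$. ∎

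For the converse, define a *cut* to be a choice of $x_1,x_2\in K$ and $\xi_1,\xi_2\in\mathcal P$ with
$$x_1+x_2=u,\qquad\langle\xi_1,x_2\rangle=\langle\xi_2,x_1\rangle=0 .$$
On the orthant, a cut is obtained from the indicators of two complementary groups of agents and a probability vector on each group. The next lemma turns a smoothly moving cut into a counterexample.

**Lemma 4.** *Suppose there are a $C^1$ family of cuts on a compact interval $J$ and a continuous matrix function $R(s)$ such that, uniformly for $s\in J$:*

- *(H1) $\xi_1+\xi_2\in\operatorname{Int}K^*$, and $Rx_i=x_i'\ne0$ for $i=1,2$;*
- *(H2) $1-\langle\xi_1-\xi_2,y\rangle\ge c|y-x_1|^2$ for $y\in[0,u]$;*
- *(H3) $|\langle q,Ry\rangle|\le C(\langle q,x_i\rangle+\langle\xi_j,y\rangle)$ for $(y,q)\in N_1$ and $\{i,j\}=\{1,2\}$.*

*Then there is a bounded periodic signal having a periodic solution with $\|x(t)\|\equiv1$, although every $A(t)$ is connected and*
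$$\kappa\Big(\int_t^{t+T}A\Big)\ge c\min(T,1)^3\qquad(t\ge0,\ T>0). \tag{6}$$
*Consequently, $\delta^*(M)\ge cM^3$ for $0<M\le1$.*

*Proof.* Define $\Pi y=\langle\xi_1,y\rangle x_1+\langle\xi_2,y\rangle x_2$. Then $\Pi x_i=x_i$, $\Pi u=u$ and $Ru=0$.

We first show that $\pm R+\lambda(\Pi-I)$ are generators for some constant $\lambda$. Take $(y,q)\in N$ with $y,q\ne0$, normalized by $\langle q,u\rangle=\langle\xi_1+\xi_2,y\rangle=1$. Such pairs are uniformly bounded by (H1). Put $a=\langle q,x_1\rangle$ and $b=\langle\xi_2,y\rangle$, both in $[0,1]$. Then
$$\langle q,(\Pi-I)y\rangle=a+b-2ab\ge\tfrac12\min(a+b,\,2-a-b).$$
By (H3), $|\langle q,Ry\rangle|$ is at most a constant times the same minimum. This proves the claim.

Shrink $J$ so that its length $\ell$ is at most one and $|x_1(s)-x_1(\tilde s)|\ge c_1|s-\tilde s|$, with $c_1>0$. Let $s(t)$ run back and forth across $J$ at unit speed, with $\dot s$ the right derivative, and set
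$$A(t)=\dot s(t)R(s(t))+(\lambda+1)\big(\Pi(s(t))-I\big).$$
Then $x(t)=x_1(s(t))$ is a periodic solution with $\|x(t)\|=1$.

Let $y,q$ be as in (2), and represent $y$ in $[0,u]$. We have $\|\Pi y\|=|\langle\xi_1-\xi_2,y\rangle|$. Since $A(t)-(\Pi-I)$ is a generator, (H2) applied to $y$ and to $u-y$ gives
$$-\langle q,A(t)y\rangle\ge1-\|\Pi y\|\ge c\min\big(|y-x(t)|^2,\ |u-y-x(t)|^2\big). \tag{7}$$
A window of length $T\le\ell$ contains an interval of length $T/2$ on which $s$ is monotone. On that interval, each distance in (7) is below $c_1T/16$ for a time at most $T/8$. The integral of (7) is therefore at least $cT^3$. Superadditivity gives (6) for longer windows.

Suppose that some $B=A(t)$ is not connected. Then it has an eigenvalue on the imaginary axis in $E$, and hence a periodic or constant orbit $y(\tau)$ of norm one. At each point of this orbit, $\langle q,By(\tau)\rangle=0$ for a supporting functional $q$. By (7), the orbit is constantly $x(t)$ or $-x(t)$ in $E$. Thus $x_1'\in\mathbb Ru$ at $s(t)$. But $\langle\xi_2,x_1'\rangle=0$, since $\langle\xi_2(s),x_1(\cdot)\rangle$ is minimal at $s$; at the ends of $J$ this follows by continuity. So $x_1'=0$, contrary to (H1).

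For the last assertion, use windows of length $M/\max(1,\sup\|A\|)$. ∎

**Theorem 4.** *Let $K$ be definable and not polyhedral. For every $u\in\operatorname{Int}K$ outside a nowhere dense definable set, the conclusions of Lemma 4 hold. In particular, there is $c=c(K,u)>0$ such that*
$$cM^3\le\delta^*(M)\le528n^4M^3\qquad(0<M\le1).$$

*Proof. Step 1: the exceptional set.* Consider the map on $N\times N$ given by
$$\big((x_1,\eta_2),(x_2,\eta_1)\big)\longmapsto(x_1+x_2,\ \eta_1-\eta_2).$$
Let $Z$ be the image of the set where at least one pair is not regular. By Lemma 1, $\dim Z<2n$. So $Z_u$ is nowhere dense for all $u$ outside a nowhere dense definable set. Fix such a $u\in\operatorname{Int}K$.

*Step 2: a moving cut.* The compact convex set $[0,u]=K\cap(u-K)$ generates $K$, so it is not a polytope. Its support function $h$ is $C^2$ on a dense open definable set. If $\nabla^2h$ vanished there, then $\nabla h$ would take finitely many values, and $[0,u]$ would be their convex hull. Hence $\nabla^2h\ne0$ on some open set.

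We can therefore choose a line segment $\zeta(s)$ avoiding $Z_u$ along which $x_1(s)=\nabla h(\zeta(s))$ has nonzero derivative. This point is the unique maximizer of $\langle\zeta(s),\cdot\rangle$ on $[0,u]$. After shrinking, $x_1\notin\{0,u\}$. Put $x_2=u-x_1$.

The sets $K$ and $u-K$ have a common interior point. So the normal cone of their intersection is the sum of their normal cones [19, Cor. 23.8.1], and
$$\zeta=\eta_1-\eta_2,\qquad (x_1,\eta_2),\ (x_2,\eta_1)\in N .$$
Neither $\eta_i$ vanishes, since otherwise $0$ or $u$ would be a maximizer. Choose them definably, put $\xi_i=\eta_i/\langle\eta_i,u\rangle$, and shrink. We obtain a $C^1$ family of cuts. The pairs $(x_1,\xi_2)$ and $(x_2,\xi_1)$ are regular because $\zeta\notin Z_u$. Denote their subspaces by $L_1\subseteq\hat L_1$ and $L_2\subseteq\hat L_2$.

*Step 3: quadratic growth.* Let $w\in L_1\cap L_2$. By (4), both $x_1+\tau w$ and $x_2-\tau w$ lie in $K$ for small $\tau$. Also $\langle\zeta,w\rangle=0$. Uniqueness of the maximizer gives $w=0$.

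It follows that no nonzero vector of $K$ is annihilated by $\xi_1+\xi_2$, so $\xi_1+\xi_2\in\operatorname{Int}K^*$. For $y\in[0,u]$, it also follows from $x_i\in L_i$ and (4) that
$$|y-x_1|^2\le C\big(\operatorname{dist}(y,L_1)^2+\operatorname{dist}(u-y,L_2)^2\big)\le C\big(\langle\xi_2,y\rangle+\langle\xi_1,u-y\rangle\big). \tag{8}$$
The constants can be chosen definably in $s$. After shrinking, this is (H2).

*Step 4: transport.* Let $W=\xi_1^\perp\cap\xi_2^\perp$. We have
$$x_i\in L_i\subseteq\hat L_i\subseteq\mathbb Rx_i\oplus W\qquad(i=1,2).$$
Any two chains of subspaces of a finite-dimensional space have a common adapted basis. So $W$ has a basis containing bases of all four spaces $L_i\cap W$ and $\hat L_i\cap W$. Choose it definably, and let $g(s)$ have as columns $x_1$, $x_2$ and this basis.

After shrinking, $g$ is $C^1$, and $R=g'g^{-1}$ satisfies $Rx_i=x_i'$. This completes (H1). Applying Lemma 2 to each of the two regular pairs gives (H3). Lemma 4 and Theorem 2 finish the proof. ∎

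Theorems 3 and 4, together with Remark 1, give the classification.

**Corollary 2.** *A definable proper cone is polyhedral if and only if Moreau's theorem holds on it for every consensus direction.*

**Remark 2.** An automorphism of $K$ taking $u$ to $\tilde u$ carries signals to signals of the same type. For homogeneous definable cones, including the Lorentz and positive semidefinite cones of dimension at least three, Theorem 4 therefore has no exceptional directions whenever the cone is not polyhedral.

Definability cannot be dropped from Corollary 2. For $n\ge3$, call $K$ *positively curved* if a bounded cross-section has $C^2$ boundary with positive definite second fundamental form.

**Theorem 5.** *Let $n\ge3$.*

*(a) If $K$ is positively curved and $\partial K\setminus\{0\}$ is $C^{2,1}$, then the conclusions of Lemma 4 hold for every $u\in\operatorname{Int}K$.*

*(b) For every $\alpha\in(0,1)$ there is a positively curved cone, with $\partial K\setminus\{0\}$ of class $C^{2,\alpha}$, on which Moreau's theorem holds for every $u\in\operatorname{Int}K$.*

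*Proof.* (a) Let $\nu(y)\in\mathcal P$ be the inner normal at $y\in\partial K\setminus\{0\}$. It is locally of class $C^{1,1}$. Each $x_1\in\partial K\cap(u-\partial K)$ determines a cut, with $x_2=u-x_1$, $\xi_2=\nu(x_1)$ and $\xi_1=\nu(x_2)$. The two normals are independent, so this nonempty intersection is a manifold of dimension $n-2\ge1$. Choose a $C^1$ curve $x_1(s)$ in it with $x_1'\ne0$.

Strict convexity gives $\xi_1+\xi_2\in\operatorname{Int}K^*$. Positive curvature gives
$$\langle\xi_j,y\rangle\ge c\operatorname{dist}(y,\mathbb Rx_i)^2\qquad(y\in K,\ |y|\le1,\ i\ne j). \tag{9}$$
Hence (8) holds with $L_i=\mathbb Rx_i$, which proves (H2).

Let $g(s)$ consist of $x_1$, $x_2$ and a $C^1$ basis of $\xi_1^\perp\cap\xi_2^\perp$, and put $R=g'g^{-1}$. Then $Rx_i=x_i'$ and $R^\top\xi_i=-\xi_i'$. The function $\chi(y)=\langle\nu(y),Ry\rangle$ on $\partial K\setminus\{0\}$ vanishes at $x_1$. Its derivative there in a tangent direction $w$ is
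$$\langle d\nu(w),x_1'\rangle-\langle d\nu(x_1'),w\rangle=0,$$
by symmetry of the second fundamental form. The same holds at $x_2$. Since $\chi$ is homogeneous and locally $C^{1,1}$, we get $|\chi(y)|\le C\operatorname{dist}(y,\mathbb Rx_i)^2$ for unit $y\in\partial K$. With (9), this proves (H3).

(b) Put $d=n-1$ and choose $\alpha<\alpha_1<\dots<\alpha_d<\alpha_{d+1}=1$. Let $W_i:\mathbb R\to[1,2]$ be $\alpha_i$-Hölder, with oscillation at least $c\ell^{\alpha_i}$ on every interval of length $\ell\le1$. Rescaled Weierstrass functions have these properties [20, Ex. 11.3]. Define $f_i$ by $f_i''=W_i$ and $f_i(0)=f_i'(0)=0$, and set
$$f(w)=\sum_{i=1}^df_i(w_i),\qquad\Omega=\{f\le1\}.$$
The cone $K$ over $\{1\}\times\Omega$ is positively curved and has the required regularity. By Theorem 3, it suffices to prove (5).

Suppose $\langle q,\Phi(b,a)y\rangle=0$ with $y\in K$ and $q\in K^*$ nonzero. Then $\Phi(t,a)y\in\partial K$ for $a\le t\le b$, because it is annihilated by $\Phi(b,t)^\top q$. Its ray meets the cross-section in a Lipschitz curve $w(t)\in\partial\Omega$. We show that $w$ is constant, which gives $\langle q,y\rangle=0$.

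Let $P(t)$ be the orthogonal projection onto the tangent space at $w(t)$. It is Lipschitz in $t$, and the second fundamental form is $S(t)=P\,\nabla^2f\,P/|\nabla f|$.

For $s\le t$, the matrix $\Phi(t,s)$ induces a projective map of $\Omega$ into itself. This map sends $w(s)$ to $w(t)$ and is $O(t-s)$-close to the identity in $C^2$. The image of $\Omega$ touches $\partial\Omega$ from inside at $w(t)$, so comparison of curvatures gives
$$S(t)\preceq S(s)+C(t-s)I .$$
Thus $CtI-S(t)$ is monotone, and $S$ has bounded variation. So does each function
$$|\nabla f|\,S_{ii}=\sum_jP_{ji}(t)^2\,W_j(w_j(t)). \tag{10}$$

If $w$ is not constant, let $i$ be the least index for which $w_i$ is not constant. Near a time where $\dot w_i\ne0$, we have $P_{ii}\ge c$, and $w_i$ sweeps an interval $J$. In (10), the terms with $j<i$ are Lipschitz and those with $j>i$ are $\alpha_{i+1}$-Hölder. Hence $W_i\circ w_i$ has finite $p$-variation near that time, for $p=1/\alpha_{i+1}$. The same then holds for $W_i$ on $J$.

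However, dividing $J$ into $m$ equal parts gives a sum of $p$th powers of increments of at least $cm^{1-p\alpha_i}$. This tends to infinity, a contradiction. ∎

## IV. Examples

**Example 1 (Lorentz cone).** Take $K=\{(x_0,z)\in\mathbb R\times\mathbb R^2:|z|\le x_0\}$ and $u=(1,0)$. Let $\dot x_0=0$ and
$$\dot z=\left[\begin{pmatrix}0&-1\\1&0\end{pmatrix}-v(t)v(t)^\top\right]z,\qquad v(t)=(-\sin t,\cos t)^\top .$$
Every frozen matrix has trace $-1$ and determinant $1$, so it is connected. A direct integration gives
$$\kappa\Big(\int_t^{t+T}A\Big)=\frac{T-|\sin T|}{2}=\frac{T^3}{12}+O(T^5).$$
Yet $z(t)=(\cos t,\sin t)^\top$ is a solution. This elementary example uses the rotational symmetry of the cone. Theorem 4 produces the same behavior without any symmetry.

**Example 2 (frozen states).** The cubic term in Corollary 1 is needed even on the orthant. Let $\theta(t)$ run back and forth across $[-\frac12,\frac12]$ at speed $\frac12$. For three agents, put $a_{12}=a_{21}=0$ and
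$$a_{31}=\tfrac12(1+\theta+\dot\theta),\qquad a_{32}=1-a_{31},\qquad a_{13}=a_{23}=(x_3-\theta(t))^2 .$$
For every frozen state and every $T\le2$, the integrals of $a_{13}$ and $a_{23}$ over $[t,t+T]$ are at least $T^3/384$. By (3), so is the contraction rate of the accumulated generator. Nevertheless, $(1,-1,\theta(t))$ is a solution.

In particular, the frozen-state criterion in [4, Corollary 1], which has no threshold, does not hold as stated.

## V. Conclusion

On every proper cone, an accumulated contraction rate exceeding a dimensional constant times $M^3$ guarantees consensus. For definable cones and generic consensus directions, the threshold is either zero or of order $M^3$ as $M\to0$, and it is zero exactly for polyhedral cones.

We do not know whether exceptional directions actually occur in Theorem 4, and we have not optimized the dependence on $n$. Theorem 2 assumes a positive contraction rate. Finding the corresponding threshold for accumulated generators that are merely connected remains open.

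## VI. Appendix

*Proof of Lemma 1.* Let $x(v)$ be the Euclidean projection of $v$ onto $K$, and put $\xi(v)=x(v)-v$. By the decomposition theorem for polar cones [13], $v\mapsto(x(v),\xi(v))$ is a definable bijection from $\mathbb R^n$ onto $N$. Its inverse is $(x,\xi)\mapsto x-\xi$. Regularity is a definable condition.

Outside a definable set of dimension less than $n$, the map $x(\cdot)$ is $C^2$, and both $G=Dx$ and $G-I=D\xi$ have locally constant rank. We show that each such $v$ gives a regular pair. The matrix $G$ is symmetric, since $x(\cdot)$ is the gradient of $\frac12|x(\cdot)|^2$.

The fiber of $\xi(\cdot)$ through $v$ is the convex set $(K\cap\xi^\perp)-\xi$. By the constant rank theorem, it is a manifold near $v$ with tangent space $\ker(G-I)$. Being convex, it lies in $v+\ker(G-I)$ and contains a neighborhood of $v$ in that space. Hence $L=\ker(G-I)$, and $x\pm w\in K$ for small $w\in L$.

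The same argument for $x(\cdot)$ gives $\hat L^\perp=\ker G$, and $\xi\pm w\in K^*$ for small $w\perp\hat L$. These two statements prove the inequalities in the left column of (4). By symmetry, $\hat L=\operatorname{im}G\supseteq L$ and $L^\perp=\operatorname{im}(G-I)$.

For $w\perp L$ with $|w|\le1$, write $w=(G-I)h$ with $|h|\le C$. For $y\in K$ with $|y|\le1$ and small $|\tau|$,
$$0\le\langle\xi(v+\tau h),y\rangle\le\langle\xi,y\rangle+\tau\langle w,y\rangle+C\tau^2 .$$
Take $\tau=\pm c\langle\xi,y\rangle^{1/2}$, or let $\tau\to0^\pm$ if $\langle\xi,y\rangle=0$. This gives $|\langle w,y\rangle|\le C\langle\xi,y\rangle^{1/2}$. The last inequality in (4) follows in the same way from $\langle q,x(v+\tau h)\rangle\ge0$. ∎

*Proof of Lemma 2.* Let $g_i$ be the columns of $g$ and $g^i$ the dual basis. Put $r_i=0$ if $g_i\in L$, $r_i=\frac12$ if $g_i\in\hat L\setminus L$, and $r_i=1$ otherwise. After shrinking, the $r_i$ are constant, both bases are bounded, and (4) holds with a single constant. Call the resulting interval $J$.

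For $\epsilon>0$, consider the nonempty compact set
$$N(s,\epsilon)=\{(y,q)\in N_1:\langle q,x(s)\rangle+\langle\xi(s),y\rangle\le\epsilon\}.$$
We have $g^i\perp L$ if $r_i\ge\frac12$, and $g^i\perp\hat L$ if $r_i=1$. So (4) gives, on this set,
$$|\langle g^i,y\rangle|\le C\epsilon^{r_i},\qquad|\langle q,g_i\rangle|\le C\epsilon^{1-r_i}. \tag{11}$$
Let $\psi(s,\epsilon)$ be the maximum of $|\langle q,R(s)y\rangle|/\epsilon$ over $N(s,\epsilon)$. Choose a maximizer $(y,q)$ definably in $(s,\epsilon)$, and write $\beta_i=\langle g^i,y\rangle$.

For fixed $\epsilon$, the functions $\beta_i$ are piecewise $C^1$ and monotone in $s$, with a number of pieces bounded independently of $\epsilon$. By (11),
$$\int_J|\partial_s\beta_i|\,ds\le C\epsilon^{r_i}.$$
The nonnegative function $\tilde s\mapsto\langle q(s,\epsilon),y(\tilde s,\epsilon)\rangle$ vanishes at $\tilde s=s$. At interior points of differentiability, we therefore have
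$$0=\langle q,\partial_sy\rangle=\langle q,Ry\rangle+\sum_i\langle q,g_i\rangle\,\partial_s\beta_i .$$
Combining this with (11) yields $\int_J\psi(s,\epsilon)\,ds\le C$, uniformly in $\epsilon$.

For each $s$, the definable function $\psi(s,\cdot)$ has a limit in $[0,\infty]$ as $\epsilon\to0$. By Fatou's lemma, this limit is finite for almost every $s$. Since also $\psi\le C/\epsilon$, the definable function $\sup_{\epsilon>0}\psi(s,\epsilon)$ is finite almost everywhere. It is thus bounded after shrinking, which is the assertion. ∎

*Proof of Lemma 3.* We work in $E$, of dimension $d=n-1$. By John's theorem, there is a Euclidean norm on $E$ with $|z|\le\|z\|\le\sqrt d\,|z|$. We use it to identify $E^*$ with $E$, so that $|p|\le\sqrt d\,\|p\|_*$.

*Step 1: an extremal solution and its adjoint.* Put $a=t_k$, $b=t_{k+m}$ and $\epsilon=1-\|\Phi(b,a)\|$. Choose $z(a)$ and $p(b)$ with $\|z(a)\|=\|p(b)\|_*=1$ and $\langle p(b),\Phi(b,a)z(a)\rangle=1-\epsilon$. Set
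$$z(t)=\Phi(t,a)z(a),\qquad p(t)=\Phi(b,t)^\top p(b),\qquad v(t)=z(t)+p(t).$$
On $[a,b]$ we have $\|z\|\le1$, $\|p\|_*\le1$ and $\langle p,z\rangle=1-\epsilon$. Also $|\dot v|\le2\sqrt d\,\|A\|$, so $v$ moves by at most $\theta=2\sqrt d\,M$ in each window. Put
$$\rho=(d+1)\theta,\qquad r^2=2\epsilon+\rho^2\le2(\epsilon+2n^3M^2).$$

*Step 2: dissipation near this pair.* Let $V(y)=\frac12\|y\|^2$. For $h\in E$, let $Y(h)$ minimize $V(y)+\frac12|y-h|^2$, and put $Q(h)=h-Y(h)$. The minimum value is a $C^1$ function of $h$ with gradient $Q(h)\in\partial V(Y(h))$ [13]. In particular, $\langle Q,Y\rangle=\|Y\|^2=\|Q\|_*^2$. Since $\kappa(A(t))\ge0$,
$$D(t,h):=-\langle Q(h),A(t)Y(h)\rangle\ge0 .$$

For a fixed $w$ with $|w|\le\rho$, define
$$H(t)=\min_y\Big[\tfrac12+V(y)-\langle p(t),y\rangle+\tfrac12|y-z(t)-w|^2\Big].$$
Completing the square shows that the minimizer is $y=Y(v(t)+w)$. Put $q=Q(v(t)+w)$, so that $q-p=z+w-y$.

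The first three terms in the bracket have a nonnegative sum, because $\|p\|_*\le1$. Evaluating the bracket at $z$ gives at most $\epsilon+\rho^2/2$. Therefore
$$0\le H\le r^2/2,\qquad|q-p|\le r,\qquad|y-z|\le2r. \tag{12}$$
As a function of $(z,p)$, the minimum is $C^1$ with partial gradients $q-p$ and $-y$. Hence, almost everywhere,
$$\dot H=\langle q-p,Az\rangle+\langle p,Ay\rangle=-D(t,v(t)+w)+\langle q-p,A(z-y)\rangle .$$
By (12), the last term is at most $2\sqrt d\,r^2\|A\|$ in absolute value. Since $\int_a^b\|A\|\le1$, integration gives
$$\int_a^bD(t,v(t)+w)\,dt\le3\sqrt d\,r^2\qquad(|w|\le\rho). \tag{13}$$

*Step 3: freezing the test point in each window.* Suppose first that $r\le1/(5\sqrt d)$. For $k\le j<k+m$, let $U_j$ be the Euclidean ball with center $v(t_j)$ and radius $d\theta$. For $h\in U_j$, (12) at time $t_j$ gives
$$\|Y(h)\|\ge1-\epsilon-2\sqrt d\,r\ge\tfrac12 .$$
By (2), it follows that
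$$\int_{t_j}^{t_{j+1}}D(t,h)\,dt=-\langle Q(h),B_jY(h)\rangle\ge\delta/4 . \tag{14}$$

For every $t\in[t_j,t_{j+1}]$, the ball $U_j$ lies in the ball of radius $\rho$ about $v(t)$. It occupies a fraction $(d/(d+1))^d\ge1/e$ of that ball. Average (13) over $|w|\le\rho$. As $D\ge0$, in the $j$th window we may keep only the points with $v(t)+w\in U_j$. By (14),
$$\frac{m\delta}{4e}\le3\sqrt d\,r^2,\qquad\text{so}\qquad m\delta\le33nr^2 .$$

If instead $r>1/(5\sqrt d)$, the same bound holds because $m\delta\le mM\le1<25dr^2$. In both cases $m\delta\le66n(\epsilon+2n^3M^2)$, which is the assertion. ∎
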